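# The Price of a Correct Low-rank Assumption under Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank assumption on interference shrinks inverse probability weights, but it need not reduce the variance of the resulting estimator. We ask how much a correct assumption can cost. We define its price as the largest factor by which it can inflate the estimator's second moment when mean outcomes are nonnegative. The price is finite only for exposure mappings, and it then equals the squared norm of a maximal operator. The same number measures how far the estimator can fall behind the best nonnegative unbiased estimator for the true outcomes. With $s$ distinct exposure mappings, the sharp bound is $(1+\sqrt s)^2/4$. Under $k$-nearest neighbor interference with independent treatments, the answer depends on the norm that defines the neighbors. If its unit ball is a polytope, the price is bounded uniformly in $k$ and the cluster size. For every other norm, including the Euclidean norm, the worst-case price is of order $k$, and no nonnegative unbiased estimator avoids a loss of this order. On networks that exclude a fixed complete bipartite subgraph, the price is bounded whatever the degrees.

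## 1 Introduction

When outcomes depend on the treatments of other units, inverse probability weighting (IPW) must account for a whole cluster's treatment pattern. Its weights can be exponentially large in the cluster size. Researchers therefore restrict the interference, accepting a risk of bias in return for precision.

Sengupta, Imai and Papadogeorgou (2025), hereafter SIP, unify such restrictions as *low-rank structures* and derive three estimators that exploit them. Their balancing and projection estimators require a linear model shared across units, and both are asymptotically at least as efficient as IPW. Their *weighted projection estimator* requires no such model. It includes the Horvitz–Thompson estimator based on an exposure mapping. SIP note that it need not improve on IPW, but expect it to do so unless the signal-to-noise ratio is high.

In this paper, we ask how much precision a *correct* structure can lose, and which structures protect against a large loss. We call the worst-case loss the *price* of the structure.

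We first compute the price exactly. It is infinite unless the structure is an exposure mapping for every unit. Otherwise, it is the best constant in a maximal inequality for the conditional expectations given the exposures. We also show that IPW is the hardest competitor: the same constant governs the comparison with all nonnegative unbiased estimators, including nonlinear ones tuned to the true outcomes.

We then evaluate the price of common structures. It can be about $m/4$ in a cluster of $m$ units, but it is at most 3 for stratified interference under a logistic random-intercept propensity score. For $k$-nearest neighbor interference with independent treatments, the worst-case price is either bounded or of order $k$. It is bounded exactly when the unit ball of the norm is a polytope. For a class of networks closed under edge deletion, it is bounded exactly when the class excludes some complete bipartite graph. In the bounded cases, the weighted projection estimator is within a constant factor of the best nonnegative unbiased estimator at every outcome configuration. In the other cases, no such estimator has this property.

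### Related literature

The weighted projection estimator generalizes that of Aronow and Samii (2017). It is closely related to the Riesz estimator of Harshaw, Sävje and Wang (2022) and the pseudoinverse estimator of Eichhorn et al. (2024). Variance bounds in this literature, including those of Loomba and Eckles (2026) for off-policy estimation, depend on neighborhood sizes and the magnitude of the outcomes. Because uniformly best unbiased estimators generally do not exist (Godambe, 1955), optimality has been studied through integrated variance (Sussman and Airoldi, 2017), admissibility (Karwa and Airoldi, 2023), and minimax risk (Karwa and Airoldi, 2026). We instead bound the ratio of two risks at the same outcomes.

The closest statistical work concerns reinforcement learning. Rowland et al. (2020) and Liu, Bacon and Brunskill (2020) study importance weights that are conditioned separately for each reward. The latter show by example that this can increase variance. We determine the largest possible increase in the second moment. Our comparison with all nonnegative unbiased estimators follows the competitive analysis of Cohen and Kaplan (2013) and Cohen (2014) for coordinated and monotone sampling.

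Finally, we use several ideas from probability. Maximal inequalities are classically dual to inequalities for sums of conditional expectations (Burkholder, Davis and Gundy, 1972). Our contribution to this duality is to show that it stays sharp when the summands must come from one intervention and a correct outcome model. The bound for polytopes uses the iteration argument of Cairoli (1970). Dubins and Pitman (1980) study maxima over non-nested $\sigma$-fields, and Example 2.1 resembles their extremal configuration. Cichomski and Osękowski (2022) give Doob-type inequalities for unions of filtrations.

## 2 Setup

In this section, we state the model, recall the two estimators, and define the price.

### 2.1 Assumptions

We adopt the framework of SIP. There are $n$ independent and identically distributed clusters, interference is confined to clusters, and treatment is unconfounded given the cluster covariates $\boldsymbol X$. Unless stated otherwise, we consider one cluster and condition on $\boldsymbol X$. The cluster has $m$ units and treatment pattern $\boldsymbol A\in\{0,1\}^m$.

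**Assumption 2.1 (Positivity).** The propensity score $e(\boldsymbol a)=\mathbb P(\boldsymbol A=\boldsymbol a)$ is known and positive for every $\boldsymbol a$.

**Assumption 2.2 (Unit-specific low-rank structure).** The outcomes are $Y_i=g_i(\boldsymbol A)+\epsilon_i$. The errors have mean zero and variance $\sigma^2\ge0$, and are independent of each other and of $(\boldsymbol A,\boldsymbol X)$. Each $g_i$ lies in a known linear space $V_i$ of functions on $\{0,1\}^m$ that contains the constants.

In the notation of SIP, $V_i$ is the column space of $\boldsymbol\Lambda_{ci}$. We say that $V_i$ *is an exposure mapping* if it consists of all functions of some statistic $\xi_i(\boldsymbol a)$. Stratified and nearest neighbor interference are of this form. Additive interference is not.

**Assumption 2.3 (Nonnegative means).** We have $g_i\ge0$ for every $i$.

This holds for binary outcomes, counts, and expenditures. Section 3.1 explains why a sign restriction is needed.

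### 2.2 Weighting estimators

For a real-valued counterfactual weight $f$ on $\{0,1\}^m$, let
$$\mu(g)=\frac1m\sum_{i=1}^m\sum_{\boldsymbol a}f(\boldsymbol a)g_i(\boldsymbol a).$$
The estimand $\mu_f$ is the average of $\mu(g)$ over $\boldsymbol X$. We call $f$ a *stochastic intervention* if it is a probability distribution.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(e)$. Let $L=f/e$, and let $P_i$ be the orthogonal projection onto $V_i$. The cluster contributes
$$T_{\rm IPW}=\frac1m\sum_iL(\boldsymbol A)Y_i,\qquad T_{\rm W}=\frac1m\sum_i(P_iL)(\boldsymbol A)Y_i$$
to the IPW and weighted projection estimators, respectively. Both have mean $\mu(g)$. For $j\in\{{\rm IPW},{\rm W}\}$, the second moment is $S_j+\sigma^2Q_j$, where
$$S_{\rm IPW}=\Big\|\frac1m\sum_ig_iL\Big\|^2,\qquad S_{\rm W}=\Big\|\frac1m\sum_ig_iP_iL\Big\|^2,$$
$$Q_{\rm IPW}=\frac{\|L\|^2}{m},\qquad Q_{\rm W}=\frac1{m^2}\sum_i\|P_iL\|^2.$$
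Since $Q_{\rm W}\le Q_{\rm IPW}$, any loss comes from the signal terms.

### 2.3 The price of a structure

**Definition 2.1 (Price).** The *price* $\rho$ of $(V_1,\dots,V_m)$ under $e$ is the smallest constant such that $S_{\rm W}\le\rho S_{\rm IPW}$ for all $f$ and all nonnegative $g_i\in V_i$. If there is no such constant, $\rho=\infty$.

Taking $f=e$ shows that $\rho\ge1$. Suppose that $\rho\le\bar\rho$ for almost every $\boldsymbol X$. Let $\sigma_j^2$ be $n$ times the variance of the estimator from $n$ clusters. Averaging over $\boldsymbol X$ gives $\sigma_j^2+\mu_f^2=\mathbb E[S_j+\sigma^2Q_j]$, so
$$\sigma^2_{\rm W}+\mu_f^2\le\bar\rho\,(\sigma^2_{\rm IPW}+\mu_f^2).$$
When $\sigma>0$ and these moments are finite, we also obtain $\sigma^2_{\rm W}\le\sigma^2_{\rm IPW}$ whenever
$$(\bar\rho-1)\,{\rm SNR}\le1-\frac{\mathbb EQ_{\rm W}}{\mathbb EQ_{\rm IPW}},\qquad{\rm SNR}:=\frac{\mathbb ES_{\rm IPW}}{\sigma^2\,\mathbb EQ_{\rm IPW}}.\tag{2.1}$$
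This SNR is the uncentered version of the one in SIP. A bound on the price therefore turns their expectation into a guarantee. The next example shows that no SNR threshold works for all structures.

**Example 2.1 (Units on a circle).** Place an even number $m\ge4$ of units at the vertices of a regular polygon, and assign treatments by fair coins. Each unit is affected by its $m-1$ nearest units, which excludes only the opposite vertex. Let $g_i=1$ if none of these units is treated, and $g_i=0$ otherwise. Let $f$ treat exactly one unit, chosen at random.

Put $c=2^m/m$. Then $\sum_ig_iL$ equals $c$ at the $m$ patterns with one treated unit and vanishes elsewhere. In contrast, $\sum_ig_iP_iL$ equals $c/2$ at those patterns and $mc/2$ at the untreated pattern. Each projection halves $\|L\|^2$. Hence
$$\frac{S_{\rm W}}{S_{\rm IPW}}=\frac{m+1}4,\qquad\frac{Q_{\rm W}}{Q_{\rm IPW}}=\frac12.$$
The correct assumption increases the variance as soon as ${\rm SNR}>2/(m-3)$. Projection improves each unit's term separately, but all units move weight onto the same pattern.

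## 3 An exact formula for the price

In this section, we characterize the structures with a finite price and compute it. We then enlarge the class of competitors.

### 3.1 Structures with a finite price

**Theorem 3.1 (Finite price requires exposure mappings).** *If $\rho<\infty$, then every $V_i$ is an exposure mapping.*

Thus, additive interference offers no multiplicative guarantee relative to IPW. From now on, every $V_i$ is an exposure mapping, so that $P_i\varphi=\mathbb E[\varphi(\boldsymbol A)\mid\xi_i(\boldsymbol A)]$. Define the maximal operator and its norm by
$$M\varphi=\max_{1\le i\le m}|P_i\varphi|,\qquad\|M\|=\sup_{\varphi\ne0}\frac{\|M\varphi\|}{\|\varphi\|}.$$

**Theorem 3.2 (Exact price).** *For any exposure mappings and any propensity score,*
$$\rho=\|M\|^2.$$
*The price is unchanged if $f$ is restricted to stochastic interventions. It equals one if and only if $V_1=\dots=V_m$.*

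The Rao–Blackwell guarantee therefore survives only when all units share one exposure mapping. In every other case, the price would be infinite without Assumption 2.3. Indeed, if $V_1\ne V_2$, take $g_1=1$, $g_2=-1$, all other means zero, and any $L$ with $P_1L\ne P_2L$.

**Theorem 3.3 (Sharp universal bound).** *If there are at most $s$ distinct spaces among $V_1,\dots,V_m$, then*
$$\rho\le\frac{(1+\sqrt s)^2}4.$$
*For each $s$, no smaller constant holds for all cluster sizes, exposure mappings, and propensity scores.*

Taking $s=m$ shows that Example 2.1 is asymptotically the worst case for its cluster size.

### 3.2 Comparison with all nonnegative unbiased estimators

Consider a single network with fixed potential outcomes, so that $\boldsymbol Y=g(\boldsymbol A)$. Fix a stochastic intervention $f$. Let $\mathcal U$ be the class of all functions $T(\boldsymbol A,\boldsymbol Y)\ge0$ such that $\mathbb E_gT=\mu(g)$ for all nonnegative $g_i\in V_i$. This class contains $T_{\rm IPW}$ and $T_{\rm W}$, and its members need not be linear in $\boldsymbol Y$. Some restriction such as nonnegativity is necessary, because an unbiased difference estimator can have zero variance at any prespecified $g$.

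**Definition 3.1 (Competitive ratio).** For $T\in\mathcal U$, let $\mathcal R(T)$ be the smallest $C\le\infty$ such that $\mathbb E_gT^2\le C\,\mathbb E_g(T')^2$ for all $T'\in\mathcal U$ and all nonnegative $g_i\in V_i$.

The competitor $T'$ may be chosen with knowledge of $g$.

**Theorem 3.4 (The price is the competitive ratio).** *For every stochastic intervention, $\mathcal R(T_{\rm W})\le\rho$. Equality holds if $f(\boldsymbol a)>0$ for all $\boldsymbol a$.*

Every upper bound on $\rho$ below is therefore also an optimality guarantee that holds at each outcome configuration.

## 4 Bounded prices under dependent treatments

In this section, we give three settings in which treatments may be dependent and the price does not grow with the cluster size.

**Theorem 4.1 (Nested, Markov, and stratified exposures).**

*(a) If the spaces $V_i$ are nested, then $\rho\le4$ for every propensity score.*

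*(b) If $\xi_1(\boldsymbol A),\dots,\xi_m(\boldsymbol A)$ form a Markov chain in some order, then $\rho\le16$.*

*(c) Let $\xi_i(\boldsymbol a)=(a_i,\sum_ja_j)$. If $e(\boldsymbol a)=h(\sum_ja_j)\prod_j\omega_j^{a_j}$ for a positive function $h$ and positive numbers $\omega_j$, then $\rho\le3$.*

Part (b) covers nearest neighbor interference on a line when the treatments form a Markov chain along it. Part (c) covers the stratified interference of Hudgens and Halloran (2008) under any logistic random-intercept model, whatever the covariates and the distribution of the intercept.

The proofs of (a) and (b) work on any finite probability space. They therefore apply to finite Markov decision processes with a Markov behavior policy and nonnegative state–action rewards. At every horizon, per-decision and marginalized importance sampling have second moments at most 4 and 16 times that of trajectory-wise importance sampling. This limits the size of the reversals found by Liu et al. (2020).

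## 5 Neighborhood interference under independent treatments

In this section, treatments are independent given the covariates, with possibly different probabilities. The space $V_i$ consists of all functions of the treatments in a neighborhood $N_i$. We first isolate the feature of Example 2.1 that causes the loss, and then determine when it can occur.

### 5.1 An obstruction for every estimator

**Definition 5.1 (Crown).** A *crown of size $s$* is a pair of lists of units, $i_1,\dots,i_s$ and $j_1,\dots,j_s$, such that $j_l\in N_{i_{l'}}$ if and only if $l\ne l'$.

**Theorem 5.1 (Crowns force a loss).** *Suppose that the neighborhoods contain a crown of size $s$ and that all treatment probabilities lie in $[\eta,1-\eta]$. For every stochastic intervention with full support,*
$$\rho\ \ge\ \inf_{T\in\mathcal U}\mathcal R(T)\ \ge\ \frac{\eta}{1-\eta}\cdot\frac s4.$$

The loss does not require extreme weights or exponentially rare outcomes.

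**Example 5.1 (Nearly constant weights).** Take fair coins and a crown of size $s=2^r-1$. Let $\boldsymbol B=(A_{j_1},\dots,A_{j_s})$, and let $H\subset\{0,1\}^s$ be a Hamming code. Every word is within distance one of exactly one word of $H$. Set $g_{i_l}=1$ if $\boldsymbol B$ agrees with a word of $H$ outside coordinate $l$, and set all other values to zero. Each of these $s$ outcomes equals one with probability $2/(s+1)$.

Let $L=(1+1/s)\mathbb I(\boldsymbol B\notin H)$. The sum $\sum_ig_i$ is $s$ on $H$ and one elsewhere. Moreover, $P_{i_l}L=(1+1/s)/2$ wherever $g_{i_l}=1$. Thus $S_{\rm W}/S_{\rm IPW}=(s+1)/4$, although $L\le1+1/s$.

### 5.2 Nearest neighbor interference

Let the units have locations $x_1,\dots,x_m\in\mathbb R^d$, and fix a norm $|\cdot|$. Let $N_i$ consist of the $k$ units closest to $x_i$, including $i$. We assume that the distances from each unit have no ties.

**Theorem 5.2 (The price depends on the shape of the unit ball).**

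*(a) If the unit ball is a polytope with $F$ facets, then $\rho\le4^F$ for all $m$, $k$, locations, and treatment probabilities.*

*(b) For every norm, $\rho\le5^dk$.*

*(c) If the unit ball is not a polytope, then for every $k\ge2$ there are locations at which, under fair coins and any stochastic intervention with full support,*
$$\rho\ \ge\ \inf_{T\in\mathcal U}\mathcal R(T)\ \ge\ k/4.$$

In a fixed dimension, the worst-case price is thus bounded for the $\ell_1$ and $\ell_\infty$ distances. For $d\ge2$, it is of order $k$ for the Euclidean and Mahalanobis distances. No norm has an intermediate rate.

The growth of the Euclidean price is not confined to specially arranged locations.

**Proposition 5.1 (Random locations).** *Let the locations be independent and uniform on the unit square, with the Euclidean norm and $k\le m/10$. As $k\to\infty$, with probability tending to one, the neighborhoods contain a crown of size at least $\frac13(k/\log k)^{1/4}$.*

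### 5.3 Network interference

Now let $N_i$ consist of $i$ and its neighbors in an undirected graph. Write $K_{t,t}$ for the complete bipartite graph with $t$ vertices on each side.

**Theorem 5.3 (Networks with a bounded price).** *For each $t$, there is a constant $C_t$ such that $\rho\le C_t$ for every graph with no $K_{t,t}$ subgraph and all treatment probabilities.*

*Conversely, suppose that a class of graphs is closed under edge deletion and has members containing $K_{t,t}$ for every $t$. Under fair coins and stochastic interventions with full support, both $\rho$ and $\inf_{T\in\mathcal U}\mathcal R(T)$ are unbounded over the class.*

The first part places no restriction on degrees. It covers forests and planar graphs. It also covers networks in which each arriving unit links to fewer than $t$ earlier units, such as preferential attachment networks with large hubs.

## 6 Concluding Remarks

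We have shown that the worst-case cost of a correct interference assumption is the constant in a maximal inequality. This supplies a sharp comparison between the weighted projection and IPW estimators. It also identifies broad settings in which the former is optimal up to a constant at every outcome configuration.

The results have limits. They compare second moments, so the variance bounds include the term $\mu_f^2$. The price is a worst case, and large values require means that vary greatly in relative terms. If $0<b_0\le g_i\le b_1$ for all $i$, the triangle inequality gives $S_{\rm W}\le(b_1/b_0)^2S_{\rm IPW}$ for every structure. We have not optimized the constants $4^F$ and $C_t$.

Two questions remain open. First, in both dichotomies of Section 5, the price is bounded exactly when crowns have bounded size. We do not know whether this holds for arbitrary neighborhoods. Second, Proposition 5.1 and Theorem 5.2(b) leave open the exact growth rate for random locations.

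---

# Supplementary Appendix

## A Preliminary results

We use four classical facts.

* **Doob's inequality.** For nested $\sigma$-fields $\mathcal F_i$, we have $\big\|\max_i|\mathbb E[\varphi\mid\mathcal F_i]|\big\|\le2\|\varphi\|$.
* **Newton's inequalities.** The elementary symmetric polynomials $E_r$ of positive numbers satisfy $E_{r-1}E_{r+1}\le E_r^2$.
* **Klee's theorem** (Klee, 1959). A convex body in $\mathbb R^d$, $d\ge2$, with the origin in its interior is a polytope if all its sections by two-dimensional linear subspaces are polygons.
* **Bonami's inequality** (Bonami, 1970). A polynomial $X$ of degree at most $t$ in independent uniform signs satisfies $\|X\|_q\le(q-1)^{t/2}\|X\|_2$ for $q\ge2$.

**Lemma A.1.** *If $\sum_i{\rm Var}(P_i\varphi)\le D\,{\rm Var}(\varphi)$ for all $\varphi$, then $\|M\|^2\le D+1$.*

*Proof.* Pointwise, $M\varphi\le|\mathbb E\varphi|+\{\sum_i(P_i\varphi-\mathbb E\varphi)^2\}^{1/2}$. Hence
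$$\|M\varphi\|\le|\mathbb E\varphi|+\sqrt{D\,{\rm Var}(\varphi)}\le\sqrt{D+1}\,\|\varphi\|.\qquad\square$$

For independent treatments, let $\chi_j$ be $A_j$ standardized to mean zero and variance one. The products $\chi_S=\prod_{j\in S}\chi_j$ form an orthonormal basis. Write $P_N$ for conditional expectation given the treatments in $N$. If $\varphi=\sum_Sc_S\chi_S$, then
$$P_N\varphi=\sum_{S\subseteq N}c_S\chi_S,\qquad P_NP_{N'}=P_{N\cap N'}.\tag{A.1}$$

## B Proofs

### B.1 Proof of Theorem 3.1

Fix $i$ and set the means of all other units to zero. Let $\lambda(\boldsymbol a)$ be the vector of values at $\boldsymbol a$ of an orthonormal basis of $V_i$. It is never zero, because $V_i$ contains the constants.

Let $v=\lambda(\boldsymbol b)$ be a vertex of the convex hull of these vectors. Some affine function is nonnegative on the hull and vanishes there only at $v$. Composing it with $\lambda$ gives a nonnegative $g_i\in V_i$.

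Take $f$ to be the point mass at $\boldsymbol b$. Then $S_{\rm IPW}=0$ and $(P_iL)(\boldsymbol a)=\lambda(\boldsymbol a)^\top v$. Since $\rho<\infty$, we must have $g_iP_iL=0$. Therefore $\lambda(\boldsymbol a)^\top v=0$ whenever $\lambda(\boldsymbol a)\ne v$.

If some $\lambda(\boldsymbol a)$ were not a vertex, it would be orthogonal to every vertex and hence to itself, which is impossible. So the distinct values of $\lambda$ are mutually orthogonal. For each value $v$, the indicator of $\{\lambda=v\}$ equals $\lambda^\top v/v^\top v$ and lies in $V_i$. Thus $V_i$ consists of all functions of $\lambda(\boldsymbol a)$. $\square$

### B.2 Proof of Theorem 3.2

*Upper bound.* Since $g_i$ is a function of $\xi_i$, we have $g_iP_iL=P_i(g_iL)$. Since $g_i\ge0$, every $\varphi$ satisfies
$$\Big\langle\varphi,\sum_ig_iP_iL\Big\rangle=\sum_i\langle P_i\varphi,g_iL\rangle\le\Big\langle M\varphi,|L|\sum_ig_i\Big\rangle\le\|M\|\,\|\varphi\|\,\Big\|\sum_ig_iL\Big\|.$$
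Hence $\rho\le\|M\|^2$.

*Lower bound.* By continuity and the inequality $M\varphi\le M|\varphi|$, the supremum defining $\|M\|$ may be taken over strictly positive $\varphi$. Fix such a $\varphi$, and for $q>0$ define
$$u_i=M\varphi\cdot\frac{(P_i\varphi)^q}{\sum_j(P_j\varphi)^q}>0.$$
Then $\sum_iu_i=M\varphi$. As $q\to\infty$, we have $\sum_iu_iP_i\varphi\to(M\varphi)^2$ at each of the finitely many patterns. Thus $\langle\varphi,\sum_iP_iu_i\rangle\to\|M\varphi\|^2$, and the Cauchy–Schwarz inequality gives
$$\liminf_{q\to\infty}\frac{\|\sum_iP_iu_i\|}{\|\sum_iu_i\|}\ge\frac{\|M\varphi\|}{\|\varphi\|}.\tag{B.1}$$

Now take $g_i=(P_i\varphi)^q\in V_i$ and $L=cM\varphi/\sum_jg_j$, where $c>0$ makes $f=Le$ a probability distribution. Then $g_iL=cu_i$ and $g_iP_iL=cP_iu_i$. The ratio in (B.1) is therefore $(S_{\rm W}/S_{\rm IPW})^{1/2}$. This proves $\rho\ge\|M\|^2$ using stochastic interventions only.

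*The case $\rho=1$.* If all the spaces agree, then $M\varphi=|P_1\varphi|$ and $\|M\|=1$. Otherwise, there is a $\varphi\in V_i\setminus V_j$ for some $i,j$, which we can make positive by adding a constant. The function $P_j\varphi$ differs from $\varphi$ and has the same mean, so it exceeds $\varphi$ somewhere. Since $M\varphi\ge\max(\varphi,P_j\varphi)$, we obtain $\|M\|>1$. $\square$

### B.3 Proof of Theorem 3.3

Label the distinct projections $P_1,\dots,P_s$, repeating some if necessary. Each $2P_l-I$ is an isometry, and
$$M\varphi\le\frac{|\varphi|}2+\frac12\Big\{\sum_{l=1}^s\big((2P_l-I)\varphi\big)^2\Big\}^{1/2}.$$
Taking norms gives $\|M\|\le(1+\sqrt s)/2$.

Sharpness is immediate for $s=1$. For $s\ge2$, put $x=s^{-1/2}$. Let $\Omega$ be the set of words of length $0,\dots,D$ on $s$ letters in which consecutive letters differ. Give each word of length $t$ the unnormalized mass and function value
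$$\Big(\frac{1+x}{1-x}\Big)^t\qquad\text{and}\qquad\varphi=\Big(\frac x{1+x}\Big)^t.$$
The $l$th partition pairs each word ending in $l$ with the word obtained by deleting that letter. All remaining words are singletons.

At a word $w$ ending in $l$,
$$P_l\varphi(w)=\Big(\frac{1+x}2+\frac{1-x}2\cdot\frac{1+x}x\Big)\varphi(w)=\frac{1+\sqrt s}2\,\varphi(w).$$
A word of length $t$ contributes $\{x^2/(1-x^2)\}^t=(s-1)^{-t}$ to the unnormalized value of $\|\varphi\|^2$. The empty word therefore contributes one, and each positive length contributes $s/(s-1)\ge1$ in total. It follows that
$$\frac{\|M\varphi\|^2}{\|\varphi\|^2}\ge\frac{(1+\sqrt s)^2}4\cdot\frac D{D+1}.$$

To realize this example in a cluster, take $m\ge s$ with $2^m\ge|\Omega|$. Map $\{0,1\}^m$ onto $\Omega$, and divide each normalized mass equally among its preimages. Assign the $s$ partitions to the units, using each at least once. Letting $D\to\infty$ completes the proof. $\square$

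### B.4 Proof of Theorem 3.4

Fix $g$ and $T\in\mathcal U$, and regard $T$ and $T_{\rm W}$ as functions of $\boldsymbol A$. Let $\varphi\ge0$ and $t>0$.

The means $g_i^t=g_i\mathbb I(P_i\varphi\le t)$ are nonnegative and lie in $V_i$. They produce the same data as $g$ on $\{M\varphi\le t\}$. Nonnegativity and unbiasedness under $g^t$ give $\mathbb E_g[T\,\mathbb I(M\varphi\le t)]\le\mu(g^t)$. Subtracting this from $\mathbb E_gT=\mu(g)$ yields
$$\mathbb E_g[T\,\mathbb I(M\varphi>t)]\ge\frac1m\sum_i\mathbb E[g_iL\,\mathbb I(P_i\varphi>t)].$$
Integrating over $t>0$, we obtain
$$\langle T,M\varphi\rangle\ge\frac1m\sum_i\langle g_iL,P_i\varphi\rangle=\langle T_{\rm W},\varphi\rangle.$$
The choice $\varphi=T_{\rm W}$ gives $\|T_{\rm W}\|\le\|M\|\,\|T\|$. Hence $\mathcal R(T_{\rm W})\le\rho$.

Now suppose that $f>0$, and take $u_i$ as in (B.1). Set $g_i=P_iu_i/P_iL\in V_i$ and $w_i=u_i/g_i>0$. Then $P_iw_i=P_iL$, so $T'=m^{-1}\sum_iw_i(\boldsymbol A)Y_i$ belongs to $\mathcal U$. At this $g$, we have $T'=m^{-1}\sum_iu_i$ and $T_{\rm W}=m^{-1}\sum_iP_iu_i$. Equation (B.1) gives the reverse inequality. $\square$

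### B.5 Proof of Theorem 4.1

Part (a) follows from Theorem 3.2 and Doob's inequality.

For (b), order the units along the chain. Let $u_i=g_i|L|$, $v_i=P_iu_i$, $Z=\sum_iv_i$, and $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$. By the Markov property, $H_i=\mathbb E[\sum_{j\ge i}v_j\mid\mathcal F_i]$ is a function of $\xi_i$. Also, $0\le H_i\le\mathbb E[Z\mid\mathcal F_i]$. Doob's inequality gives
$$\|Z\|^2\le2\sum_i\langle v_i,H_i\rangle=2\sum_i\langle u_i,H_i\rangle\le4\Big\|\sum_iu_i\Big\|\,\|Z\|.$$
Since $|\sum_ig_iP_iL|\le Z$, we conclude that $S_{\rm W}\le16S_{\rm IPW}$.

For (c), every exposure determines $\sum_jA_j$. It therefore suffices to prove the maximal inequality conditionally on $\sum_jA_j=t$. The cases $t=0$ and $t=m$ are trivial, so let $0<t<m$ and work under the conditional law.

For $i\ne j$, the covariance $C_{ij}$ of $A_i$ and $A_j$ is a positive multiple of $E_{t-2}E_t-E_{t-1}^2$. Here the elementary symmetric polynomials are evaluated at $(\omega_l)_{l\ne i,j}$, and are zero when the index is out of range. Thus $C_{ij}\le0$. The rows of the covariance matrix sum to zero, so
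$${\rm Var}\Big(\sum_ib_iA_i\Big)=\sum_{i<j}|C_{ij}|(b_i-b_j)^2\le2\sum_ib_i^2\,{\rm Var}(A_i).$$
The Gram matrix of the standardized treatments $\chi_i$ therefore has norm at most 2. Since $A_i$ is binary,
$$\sum_i{\rm Var}(P_i\varphi)=\sum_i\langle\varphi-\mathbb E\varphi,\chi_i\rangle^2\le2\,{\rm Var}(\varphi).$$
Lemma A.1 completes the proof. $\square$

### B.6 Proof of Theorem 5.1

The first inequality follows from Theorem 3.4. For the second, fix $T\in\mathcal U$. Unbiasedness at $g=0$, nonnegativity, and positivity imply $T(\boldsymbol a,\boldsymbol0)=0$ for all $\boldsymbol a$.

Let $\boldsymbol B=(A_{j_1},\dots,A_{j_s})$ have law $\pi$. Write $b^l$ for $b\in\{0,1\}^s$ with coordinate $l$ flipped. For an edge $E=\{b,b^l\}$ of this cube, define $g^E$ by
$$g^E_{i_l}=\frac{m\,\mathbb I(\boldsymbol B\in E)}{\pi(E)\,P_{i_l}L},$$
with all other means zero. The crown property gives $g^E_{i_l}\in V_{i_l}$, and $\mu(g^E)=1$. The numbers $x(E,b)=\mathbb E_{g^E}[T\,\mathbb I(\boldsymbol B=b)]$ therefore satisfy $x(E,b)+x(E,b^l)=1$. There are $s2^{s-1}$ edges and $2^s$ vertices, so some vertex $b$ has
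$$\sum_{E\ni b}x(E,b)\ge s/2.$$

Let $g=\sum_{E\ni b}g^E$, so that $\mu(g)=s$. On $\{\boldsymbol B=b^l\}$, the data under $g$ agree with those under $g^{\{b,b^l\}}$. If $\boldsymbol B$ is at distance two or more from $b$, all outcomes vanish. Unbiasedness then forces
$$\mathbb E_g[T\,\mathbb I(\boldsymbol B=b)]=s-\sum_lx(\{b,b^l\},b^l)\ge s/2.$$
By the Cauchy–Schwarz inequality, $\mathbb E_gT^2\ge s^2/\{4\pi(b)\}$.

Obtain $T'$ from $T_{\rm W}$ by multiplying the weight of each unit $i_l$ by $\mathbb I(A_{j_l}\ne b_l)/\mathbb P(A_{j_l}\ne b_l)$. This factor has mean one and is independent of the treatments in $N_{i_l}$, so $T'\in\mathcal U$. Under $g$, we have $T'=\sum_l\mathbb I(\boldsymbol B=b^l)/\pi(b^l)$. Hence
$$\mathbb E_g(T')^2=\sum_l\frac1{\pi(b^l)}\le\frac{1-\eta}\eta\cdot\frac s{\pi(b)}.$$
Dividing the two bounds proves the claim. $\square$

### B.7 Proof of Theorem 5.2

*(a)* Write $|x|=\max_{l\le F}v_l^\top x$, and let $H_{l,t}=\{j:v_l^\top x_j\le t\}$. Each $N_i$ is the set of units in a ball, so $N_i=\bigcap_lH_{l,t_{il}}$ for some thresholds $t_{il}$. By (A.1), $P_i=\prod_lP_{H_{l,t_{il}}}$.

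Define $M_l\varphi=\max_t|P_{H_{l,t}}\varphi|$. Conditional expectations preserve inequalities, so $M\varphi\le M_1\cdots M_F\varphi$. For fixed $l$, the sets $H_{l,t}$ are nested. Applying Doob's inequality $F$ times gives $\|M\|\le2^F$.

*(b)* Suppose that each unit belongs to at most $D$ neighborhoods. Then each nonempty $S$ is contained in at most $D$ of them, and (A.1) gives $\sum_i{\rm Var}(P_i\varphi)\le D\,{\rm Var}(\varphi)$. This is the dual form of the variance drop lemma of Madiman and Barron (2007). By Lemma A.1, $\rho\le D+1$.

We bound $D$ by the cone argument of Stone (1977). A maximal subset of the unit sphere with pairwise distances at least $1/2$ has at most $5^d$ points, by comparison of volumes. It yields a partition of the sphere into at most $5^d$ cells, within each of which all distances are less than one.

Fix a unit at $z$. Group the other units whose neighborhoods contain it according to the cell of their direction from $z$. Let $x$ be the member of a group farthest from $z$. Every member $y$ of that group satisfies
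$$|x-y|\le|x-z|-|y-z|+|y-z|\,\Big|\frac{x-z}{|x-z|}-\frac{y-z}{|y-z|}\Big|<|x-z|.$$
The neighborhood of $x$ thus contains the whole group as well as $z$. Each group has at most $k-1$ members, so $D+1\le2+5^d(k-1)\le5^dk$.

*(c)* Necessarily $d\ge2$. By Klee's theorem, some planar section of the unit ball through the origin is not a polygon. It therefore has infinitely many extreme points. Each of these is joined by a boundary segment to at most two others.

We can thus successively choose $r=\lfloor(k+1)/2\rfloor$ distinct pairs $\pm y_1,\dots,\pm y_r$ of extreme points so that no two chosen points are joined by a boundary segment. The midpoint of two distinct chosen points then has norm less than one. Consequently, for chosen points $x$ and $y$, we have $|x-y|<2$ unless $y=-x$.

Place units at these points, and add one at the origin if $k$ is even. There are $k+1$ units, and the unique farthest unit from each chosen $x$ is $-x$. A small generic perturbation removes all ties and preserves this property. The neighborhood of $x$ now omits only $-x$, which gives a crown of size $2r\ge k$. Apply Theorem 5.1 with $\eta=1/2$. $\square$

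### B.8 Proof of Proposition 5.1

Let $R=\sqrt{k/(\pi m)}$ and $\delta=\sqrt{(\log k)/k}$. Let $s$ be the largest even integer not exceeding $\delta^{-1/2}/2$. For large $k$, we have $s\ge\frac13(k/\log k)^{1/4}$. Place equally spaced points $y_1,\dots,y_s$ on the circle of diameter $(1+5\delta)R$ about the center of the square.

For each $l$, consider three events:

* The disc of radius $\delta R$ about $y_l$ contains a unit.
* The disc of radius $(1-\delta)R$ about $y_l$ contains fewer than $k$ units.
* The disc of radius $(1+\delta)R$ about $y_l$ contains more than $k$ units.

For large $k$, these discs lie in the square because $R<0.18$. Their counts are binomial with means $k\delta^2$, $k(1-\delta)^2$, and $k(1+\delta)^2$. By Chernoff's bounds, each event fails with probability at most $\exp(-k\delta^2)=1/k$. All of them hold with probability at least $1-3s/k\to1$.

On this event, choose a unit $i_l$ within $\delta R$ of each $y_l$. Its neighborhood contains every unit within distance $(1-2\delta)R$ and none beyond $(1+2\delta)R$. The opposite chosen unit is at distance at least $(1+3\delta)R$, so it is excluded.

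Since $\cos(\pi/s)\le1-4/s^2\le1-16\delta$, every other chosen unit is at distance at most
$$\{(1+5\delta)\cos(\pi/s)+2\delta\}R\le(1-2\delta)R,$$
so it is included. The chosen units form a crown of size $s$. $\square$

### B.9 Proof of Theorem 5.3

For the converse, deleting a perfect matching from a $K_{s,s}$ subgraph produces a crown of size $s$, and Theorem 5.1 applies.

For the upper bound, let $C$ denote constants that depend only on $t$. Any $t$ distinct units lie together in at most $2t$ neighborhoods, since fewer than $t$ other units are adjacent to all of them. Write $\varphi=\sum_Sc_S\chi_S$ and split (A.1) according to whether $|S|\ge t$. For the large sets,
$$\mathbb E\max_i\Big(\sum_{S\subseteq N_i,\,|S|\ge t}c_S\chi_S\Big)^2\le\sum_i\ \sum_{S\subseteq N_i,\,|S|\ge t}c_S^2\le2t\|\varphi\|^2.\tag{B.2}$$

For the small sets, we first prove a bound for independent uniform signs $\zeta_j$. Given numbers $(b_S)_{|S|<t}$, let
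$$X_i=\sum_{S\subseteq N_i,\,|S|<t}b_S\prod_{j\in S}\zeta_j.$$
We claim that
$$\mathbb E\max_iX_i^2\le C\sum_Sb_S^2.\tag{B.3}$$

*Step 1: packing.* We use the sampling argument of Dudley (1978). Normalize so that $\nu(S)=b_S^2$ is a probability distribution. Then $\|X_i-X_{i'}\|_2^2$ is the $\nu$-probability that $S$ is contained in exactly one of $N_i$ and $N_{i'}$.

Let $0<\delta\le1$, and suppose that $J\ge2$ of the $X_i$ have pairwise distances greater than $\delta$. Draw $u=\lceil2\delta^{-2}\log J\rceil$ sets independently from $\nu$. The probability that none distinguishes a given pair is at most $J^{-2}$, so some draw distinguishes all pairs. The union $U$ of these sets has at most $tu$ elements, and the $J$ sets $N_i\cap U$ are distinct.

At most $(tu)^t$ of these intersections have fewer than $t$ elements. At most $2t(tu)^t$ have $t$ or more. Therefore
$$J\le(2t+1)(4t\delta^{-2}\log J)^t.$$
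Since $(\log J)^t\le(2t)^t\sqrt J$, we obtain $J\le C\delta^{-4t}$.

*Step 2: chaining.* For each $l\ge0$, choose a maximal $2^{-l}$-separated subfamily of the $X_i$. Let $X_i^{(l)}$ be a member within $2^{-l}$ of $X_i$. Then
$$X_i=X_i^{(0)}+\sum_{l\ge1}\big(X_i^{(l)}-X_i^{(l-1)}\big).$$
As $i$ varies, the $l$th increment ranges over at most $C2^{8tl}$ random variables, each with $L^2$ norm at most $3\cdot2^{-l}$. Take $q=16t$. Bounding the maximum of the $q$th powers by their sum and applying Bonami's inequality gives
$$\Big\|\max_i\big|X_i^{(l)}-X_i^{(l-1)}\big|\Big\|_q\le C2^{-l/2}.$$
The initial term ranges over at most $C$ variables with $L^2$ norm at most one. Summing over $l$ proves (B.3).

*Step 3: symmetrization.* Let $\boldsymbol A'$ be an independent copy of $\boldsymbol A$, and set $\Delta_j=\chi_j(\boldsymbol A)-\chi_j(\boldsymbol A')$. These variables are independent and symmetric, with variance 2. Moreover, $\mathbb E[\prod_{j\in S}\Delta_j\mid\boldsymbol A]=\chi_S$.

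Apply Jensen's inequality to replace each $\chi_S$ by $\prod_{j\in S}\Delta_j$. Next, replace $(\Delta_j)$ by the identically distributed $(\zeta_j\Delta_j)$, and use (B.3) conditionally on $(\Delta_j)$. This gives
$$\mathbb E\max_i\Big(\sum_{S\subseteq N_i,\,|S|<t}c_S\chi_S\Big)^2\le C\sum_{|S|<t}2^{|S|}c_S^2\le C2^t\|\varphi\|^2.$$
Together with (B.2) and Theorem 3.2, this proves $\rho\le C_t$. $\square$
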